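# A note on non-convex constraints in the Lyusternik–Graves theorem and Asplund spaces

Claude

*Autonomous unpublished manuscript*

**Abstract** Cibulka and Fabian proved a Lyusternik–Graves theorem for mappings which are restricted to a closed bounded convex set and approximated by a compact convex bunch of operators. We ask how far the convexity of the constraint can be relaxed if local openness is to hold with the same rate. In every non-Asplund space we construct a non-convex star-shaped constraint which works for all Asplund target spaces. It can be made to work for all Banach targets if the domain space contains $\ell_1$, or any infinite-dimensional closed subspace without infinite-dimensional Asplund subspaces. In an Asplund space, by contrast, the only closed bounded constraints that work, apart from two degenerate classes, are convex sets and relative boundaries of convex bodies. This yields a characterization of Asplund spaces.

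**Keywords** Open mapping · Graves theorem · Non-convex constraints · Asplund space · Rough norm

**Mathematics Subject Classification** 49J52 · 49J53 · 46B22

An open mapping theorem with a constraint derives local solvability of an equation from a global assumption on the image of the constraint set. Convexity of that set is what usually links the two. This note examines when the link survives without it.

All spaces are real. We write $B_X(x,r)$ for a closed ball, $B_X$ for the closed unit ball, and $\mathcal L(X,Y)$ for the space of bounded linear operators with the operator norm. A Banach space is *Asplund* if all its separable subspaces have separable duals. We call it *nowhere Asplund* if it is infinite-dimensional and none of its infinite-dimensional closed subspaces has a separable dual. The space $\ell_1$ is nowhere Asplund. So is the space of Gowers [8], which does not contain $\ell_1$.

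Let $X$ and $Y$ be Banach spaces and let $K\subset X$ be non-empty, closed and bounded. *Admissible data* consist of a point $x_0\in K$, positive numbers $R,r,\delta$ with $K\subset B_X(x_0,R)$ and $\delta R<r$, a non-empty compact convex set $\mathcal T\subset\mathcal L(X,Y)$, and a mapping $F:K\to Y$, subject to two conditions. First, for any distinct $k_1,k_2\in K$, some $T\in\mathcal T$ satisfies

$$\|F(k_1)-F(k_2)-T(k_1-k_2)\|<\delta\|k_1-k_2\|. \tag{1}$$

Second,

$$T(K-x_0)\supset B_Y(0,r)\quad\text{for all } T\in\mathcal T. \tag{2}$$

We say that $K$ is a *Graves set for* $Y$ if, for all admissible data and every $c\in(0,r/R-\delta)$, there is $\varepsilon_0>0$ such that

$$F\big(K\cap B_X(x,\varepsilon)\big)\supset B_Y(F(x),c\varepsilon)\quad\text{for } x\in K\cap B_X(x_0,\varepsilon_0),\ \varepsilon\in(0,\varepsilon_0]. \tag{3}$$

If this is so for every Banach space $Y$, we call $K$ a *Graves set*.

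Cibulka and Fabian [1, Theorem 2], extending a result of Páles [12], proved that every convex $K$ is a Graves set. They even obtain all radii $\varepsilon\le R$, whereas we ask only for small ones. They also remark that convexity cannot simply be omitted. Other classes of approximations, and set-valued mappings, are treated in [2, 3, 7]. For arbitrary closed constraints there are regularity criteria involving normal cones (see [10]), but these replace (2) by a local hypothesis. We know of no published description of the sets for which (2) itself suffices.

Three further kinds of sets turn out to be Graves sets. A *convex surface* is the relative boundary of a closed bounded convex set which has more than one point and has non-empty interior in its closed affine hull. The other two kinds are degenerate: subsets of a line, and *slim* sets, for which $g(K)$ has empty interior for every $g\in X^*$. We call a non-empty closed bounded set *standard* if it is convex, a convex surface, a subset of a line, or slim. Our main result produces constraints of a different nature.

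**Theorem 1** *Let $X$ be a Banach space which is not Asplund. Then $X$ contains a closed bounded set $K=-K$, star-shaped about the origin, which is not standard and is a Graves set for every Asplund space $Y$. If $X$ has a closed nowhere Asplund subspace, in particular if it contains an isomorphic copy of $\ell_1$, then $K$ can be chosen to be a Graves set for every Banach space $Y$.*

*Example 1* In $X=\mathbb R\oplus_1\ell_1$ the construction gives the Graves set

$$K=\Big\{(s,z):\ |s|+35\|z\|_1\le1,\quad |z_n|\le14\sum_{m>n}|z_m|\ \text{ for all } n\Big\}.$$

The constants come from the general proof. This set is nowhere dense, since it contains no point with $z$ finitely supported and non-zero. Nevertheless, we shall see that every surjective operator with infinite-dimensional kernel maps it onto a neighborhood of the origin.

*Example 2* The annulus $K=\{x\in\mathbb R^2:1\le|x|\le2\}$ is not a Graves set for $\mathbb R$. The first coordinate $F$ satisfies (2) at $x_0=(1,0)$ with $\mathcal T=\{F\}$ and $r=1$, but $F(x)\ge1-|x-x_0|^2/2$ on $K$.

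The second result shows that the first assertion of Theorem 1 covers every space in which such an example can exist. It assumes neither compactness nor connectedness of $K$.

**Theorem 2** *In any Banach space, every standard set is a Graves set. In an Asplund space, every Graves set for $\mathbb R$ is standard.*

Several ingredients of the proofs are known. The selection and fixed point scheme of Lemma 1 is an approximate version of the one in [1, 12]. The set $A$ and the norm $q$ below follow the constructions of Namioka and Phelps [11] and of Leach and Whitfield [9]. Fabian and Mordukhovich [6] used such rough norms to show that the calculus of Fréchet normals fails outside Asplund spaces. For Theorem 1 we take the cone on which a rough norm agrees with a slightly larger norm. This lets us keep the rate $r/R-\delta$ and exclude operators with finite-dimensional kernels. The geometric part of Theorem 2 is a non-smooth relative of the classical fact that a closed connected hypersurface lying on one side of each tangent hyperplane bounds a convex body.

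We begin with a criterion used in both proofs. Given admissible data, put $\gamma=\max_{T\in\mathcal T}\|T\|$. By (1), $F$ is Lipschitz with constant $\gamma+\delta$.

**Lemma 1** *Let admissible data be given. Suppose that for every $\theta>0$ there is $\eta>0$ with the following property. For all $x\in K\cap B_X(x_0,\eta)$, $t\in(0,\eta]$, and $v\in Y$ with $\|v\|=r$, there is a continuous $h:\mathcal T\to X$ such that, for all $T\in\mathcal T$,*

$$\operatorname{dist}(x+th(T),K)<\theta t,\qquad \|h(T)\|\le R+\theta,\qquad \|Th(T)-v\|\le\theta. \tag{4}$$

*Then for each $c\in(0,r/R-\delta)$ there is $\varepsilon_0>0$ satisfying (3).*

*Proof* Put $\ell=(R+2\theta)/r$ and $\varrho=\big(\delta R+(4\delta+3\gamma+1)\theta\big)/r$, with $\theta$ so small that $c\ell\le1-\varrho$. Take the corresponding $\eta$, and let $x,t,v,h$ be as in the statement.

By compactness, there are $k_1,\dots,k_p\in K$ such that the open sets $\{T:\|x+th(T)-k_i\|<\theta t\}$ cover $\mathcal T$. Let $(\phi_i)$ be a subordinate partition of unity. Choose $T_i\in\mathcal T$ with
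$$\|F(k_i)-F(x)-T_i(k_i-x)\|\le\delta\|k_i-x\|.$$
Brouwer's theorem, applied on $\operatorname{conv}\{T_1,\dots,T_p\}$, gives $T=\sum_i\phi_i(T)T_i$. Let $x'$ be one of the points $k_i$ with $\phi_i(T)>0$. For every $i$ with $\phi_i(T)>0$ we have $\|k_i-x\|\le t(R+2\theta)$ and $\|k_i-x'\|\le2\theta t$, so

$$\|F(x')-F(x)-tT_ih(T)\|\le2(\gamma+\delta)\theta t+\delta t(R+2\theta)+\gamma\theta t.$$

Averaging with the weights $\phi_i(T)$ and using (4), we get $\|F(x')-F(x)-tv\|\le\varrho tr$. Thus, whenever $x\in K\cap B_X(x_0,\eta)$ and $\|y-F(x)\|\le\eta r$, there is $x'\in K$ with

$$\|x'-x\|\le\ell\|y-F(x)\|,\qquad \|y-F(x')\|\le\varrho\|y-F(x)\|.$$

Put $\varepsilon_0=\min\{\eta/2,\eta r/c\}$. Let $x$ and $\varepsilon$ be as in (3), let $\|y-F(x)\|\le c\varepsilon$, and iterate the step above starting from $x$. The lengths of the steps add up to at most $\ell c\varepsilon/(1-\varrho)\le\varepsilon$. Hence the iterates stay in $B_X(x_0,\eta)$ and converge to a point of $K\cap B_X(x,\varepsilon)$ which $F$ maps to $y$. □

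We shall build $h$ from the following approximate selection. For $\|v\|\le r$ and $\theta>0$ there is a continuous $k:\mathcal T\to\operatorname{conv}K$ such that

$$\|T(k(T)-x_0)-v\|\le\theta/2\quad\text{for all } T\in\mathcal T. \tag{5}$$

Indeed, cover $\mathcal T$ by finitely many open balls of radius $\theta/(2R)$ with centers $T_i\in\mathcal T$. Use (2) to find $k_i\in K$ with $T_i(k_i-x_0)=v$, and combine the $k_i$ by a partition of unity.

**Lemma 2** *Let $X$ be a non-Asplund Banach space. There are a separable infinite-dimensional closed subspace $Z\ne X$ and a non-empty set $A=-A\subset B_{Z^*}$ such that every $S\in\mathcal L(Z,Y)$ with $Y$ Asplund has the following property.*

(R) *For every non-empty relatively weak\* open $O\subset A$, every $L\in\mathcal L(Z,c_0)$, and every $\beta>0$, there are $f\in O$ and $u\in B_Z$ with $\|Su\|\le\beta$, $\|Lu\|\le\beta$, and $f(u)>1/3$.*

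*If $X$ has a closed nowhere Asplund subspace, then $Z$ and $A$ can be chosen so that* (R) *also holds for every $S$ with infinite-dimensional kernel and arbitrary Banach target.*

*Proof* Fix a separable closed subspace $W$ of $X$ with non-separable dual, taking it nowhere Asplund in the second case. Passing to a hyperplane, we may assume $W\neq X$. In this proof $M$, $M_n$ and $N$ denote infinite-dimensional closed subspaces of $W$.

Call $V\subset W^*$ *$N$-small* if there is a countable $D\subset W^*$ such that
$$\inf_{d\in D}\|(f-d)|_N\|\le1/3\quad\text{for all } f\in V.$$
Countable unions of $N$-small sets are $N$-small. By Riesz's lemma, $B_{W^*}$ is $N$-small only if $N^*$ is separable. If $N\cap M$ has finite codimension in $N$, then $M$-small sets are $N$-small. This follows from the Hahn–Banach theorem, because the restrictions to $N$ of the elements of $M^\perp$ form a finite-dimensional space.

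Let $(V_n)_{n\ge1}$ be a base of the weak\* topology of $B_{W^*}$. In the first case put $Z=W$. In the second case we choose $Z$ so that

$$\text{if } V_n \text{ is } N\text{-small for some } N\subset Z,\text{ then } V_n \text{ is } Z\text{-small}. \tag{6}$$

To this end put $M_0=W$. Let $M_n\subset M_{n-1}$ be such that $V_n$ is $M_n$-small if this is possible, and let $M_n=M_{n-1}$ otherwise. Let $Z$ be the closed span of a linearly independent sequence whose $n$th term lies in $M_n$. Then each $Z\cap M_n$ has finite codimension in $Z$. If $V_n$ is $N$-small with $N\subset Z$, then it is $(N\cap M_{n-1})$-small, hence $M_n$-small, hence $Z$-small. This proves (6).

In both cases, let $A'$ be the set of points of $B_{W^*}$ having no $Z$-small relative weak\* neighborhood. It is symmetric. Its complement in $B_{W^*}$ is $Z$-small and $Z^*$ is non-separable, so $A'\ne\emptyset$. Let $N=Z$ or, in the second case, let $N\subset Z$ be arbitrary. Then no non-empty relatively weak\* open subset of $A'$ is $N$-small. Indeed, if $A'\cap V_n$ is $N$-small, then so is $V_n$. Hence $V_n$ is $Z$-small and misses $A'$.

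Put $A=\{f|_Z:f\in A'\}$. Suppose that (R) fails for some $S$ as in the statement and some $O,L,\beta$. Let $O'\subset A'$ be the preimage of $O$. Put $N=Z$ if $Y$ is Asplund, and $N=\ker S$ otherwise. The operator $U=\beta^{-1}(S,L)|_N$ maps into $H=\overline{S(N)}\oplus_\infty c_0$, and $H^*$ is separable. Each $f\in O'$ satisfies

$$f(u)\le\tfrac13\max\{\|u\|,\|Uu\|\}\quad\text{for all } u\in N.$$

Apply the Hahn–Banach theorem to the graph of $U$ in $N\oplus_\infty H$. It gives $f|_N\in\frac13B_{N^*}+U^*(H^*)$. So $O'$ is $N$-small, a contradiction. □

Fix $Z$ and $A$ as in Lemma 2, and define a norm on $Z$ by

$$q(z)=\|z\|+6\sup_{f\in A}f(z).$$

Then $\|z\|\le q(z)\le7\|z\|$. Choose subspaces $\{0\}=Z_0\subset Z_1\subset\cdots$ with $\dim Z_n=n$ and with union dense in $Z$. Choose $e_n\in Z_n$ and $e_n^*\in Z^*$ such that $\|e_n\|=\|e_n^*\|=e_n^*(e_n)=1$ and $e_n^*$ vanishes on $Z_{n-1}$. Then $e_n^*\to0$ uniformly on compact sets.

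Next, choose finite subsets $G_1\subset G_2\subset\cdots$ of the dual unit ball of $q$ such that $q_n:=\max_{g\in G_n}|g|$ is at least $(1-1/n)q$ on $Z_n$. Then

$$0\le q(z)-q_n(z)\le q(z')/n+14\|z-z'\|\quad\text{for } z\in Z,\ z'\in Z_n. \tag{7}$$

In particular $q_n\to q$ pointwise. Finally, put

$$\psi(z)=\sup_n\big(q_n(z)+\tfrac12|e_n^*(z)|\big),\qquad \Delta=\psi-q,\qquad C=\{z\in Z:\Delta(z)=0\}.$$

Thus $\psi$ is a norm, $0\le\Delta(z)\le\|z\|/2$, and $C$ is closed and invariant under multiplication by real numbers. The next lemma moves a point almost into $C$ while hardly changing its image or its $\psi$-norm.

**Lemma 3** *Let $\mathcal T\subset\mathcal L(X,Y)$ be non-empty and compact, and let $T|_Z$ have property* (R) *for every $T\in\mathcal T$. Let $z:\mathcal T\to Z$ be continuous, $\xi\in Z$, and $\beta>0$. Then there is a continuous $w:\mathcal T\to Z$ such that, at every $T\in\mathcal T$,*

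$$\|w\|\le\psi(z)-q(\xi)+q(z-\xi)+2\beta, \tag{8}$$

$$\|Tw\|\le\beta,\qquad \psi(z+w)\le\psi(z)+2\beta,\qquad \Delta(z+w)\le\beta. \tag{9}$$

*Proof* Let $\Lambda\ge2\beta$ be the maximum over $\mathcal T$ of the right side of (8), and put $\beta'=\beta/(2\Lambda)$. Find $m$ such that $|e_n^*(z(T))|\le\beta$ for all $n>m$ and $T\in\mathcal T$. Let $L:Z\to c_0$ be the operator whose coordinates are the elements of $G_m$ followed by $e_1^*,e_2^*,\dots$. Cover $\mathcal T$ by open balls of radius $\beta'$ with centers $T_1,\dots,T_p\in\mathcal T$, and take a subordinate partition of unity $(\phi_i)$.

Put $O_0=\{f\in A:\|\xi\|+6f(\xi)>q(\xi)-\beta\}$. Using (R), choose successively $u_1,\dots,u_p\in B_Z$ such that $\|T_iu_i\|\le\beta'$, $\|Lu_i\|\le\beta'$, and

$$O_i:=\{f\in O_{i-1}:f(u_i)>1/3\}\ne\emptyset.$$

Then $u(T):=\sum_i\phi_i(T)u_i$ satisfies $\|u\|\le1$, $\|Tu\|\le2\beta'$ and $\|Lu\|\le\beta'$. Pick $f\in O_p$. For $\lambda\ge0$ we have

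$$q(\xi+\lambda u)\ge\|\xi\|-\lambda+6f(\xi)+2\lambda\ge q(\xi)-\beta+\lambda,$$

and therefore

$$q(z+\lambda u)\ge q(\xi)-q(z-\xi)-\beta+\lambda. \tag{10}$$

The convex function $\lambda\mapsto q(z+\lambda u)$ is smaller than $\psi(z)+\beta$ at $0$. By (10), it takes this value at exactly one $\lambda(T)>0$, which does not exceed the right side of (8). The function $\lambda(\cdot)$ is bounded and has a closed graph, so it is continuous.

Put $w=\lambda u$. Then (8) holds, $\|Tw\|\le\beta$, and $\|Lw\|\le\beta/2$. Consider the quantity $q_n(z+w)+\frac12|e_n^*(z+w)|$. For $n\le m$ it is at most $\psi(z)+\frac32\|Lw\|$. For $n>m$ it is at most $q(z+w)+\frac12(\beta+\|Lw\|)$. Since $q(z+w)=\psi(z)+\beta$, the rest of (9) follows. □

*Proof of Theorem 1* We first show that

$$\operatorname{dist}(z,C)\le\Delta(z)\quad\text{for all } z\in Z. \tag{11}$$

Let $(\beta_j)$ be a summable sequence of positive numbers, and put $z_1=z$. Apply Lemma 3 repeatedly, with $Y=\mathbb R$, $\mathcal T=\{0\}$ and $\xi=z(0)=z_j$. We get points $z_{j+1}$ with $\|z_{j+1}-z_j\|\le\Delta(z_j)+2\beta_j$ and $\Delta(z_{j+1})\le\beta_j$. They converge to a point of $C$ within distance $\Delta(z)+3\sum_j\beta_j$ of $z$. This gives (11).

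Pick a unit vector $e\in X\setminus Z$. On $X_1=\mathbb Re\oplus Z$ consider the equivalent norm $\nu(se+z)=|s|+5\psi(z)$, which dominates $\|\cdot\|$. Put

$$K=\{x\in\mathbb Re+C:\ \nu(x)\le1\}.$$

This set is closed, bounded, symmetric, and star-shaped about $0$.

We claim that $K$ is not standard. By (11), $\operatorname{dist}(z,C)\le\|z\|/2$ for all $z\in Z$, so $C$ lies in no proper closed subspace of $Z$. On the other hand $C\ne Z$, because $\Delta(e_n)\ge1/2-7/n$. Hence $C$ is not convex, and neither is $K$. The set $K$ contains $[-e,e]$ and non-zero points of $Z$, so it is not slim and does not lie in a line. If $K$ were a convex surface, it would be the relative boundary of the symmetric set $\operatorname{conv}K$. This is impossible, as $0\in K$. The claim is proved.

Let admissible data be given. We claim that $Z\cap\ker T$ is infinite-dimensional for every $T\in\mathcal T$. Suppose not, so that $X_1\cap\ker T$ is finite-dimensional. Take $\alpha>0$ with $\alpha\|T\|\le r$. By (2), there are $k_n\in K$ with $T(k_n-x_0)=\alpha Te_n$. The vectors $k_n-x_0-\alpha e_n$ form a bounded sequence in $X_1\cap\ker T$. Hence, if $\zeta_n\in C$ is the $Z$-component of $k_n$, then $\zeta_n-\alpha e_n$ converges along a subsequence. Along it, $e_n^*(\zeta_n)\to\alpha$ and $\operatorname{dist}(\zeta_n,Z_n)\to0$. So (7) yields $\liminf\Delta(\zeta_n)\ge\alpha/2$ along this subsequence, contrary to $\zeta_n\in C$.

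By Lemma 2, in either case of the theorem $T|_Z$ therefore has property (R) for all $T\in\mathcal T$. It remains to verify the hypothesis of Lemma 1.

The direction $e$ provides the room needed to keep the rate $r/R-\delta$. Namely,

$$\|\sigma e+\zeta-x_0\|\le R-2\psi(\zeta)\quad\text{whenever } \zeta\in Z,\ \nu(\sigma e+\zeta)\le1. \tag{12}$$

To see this, write $x_0=s_0e+\xi_0$ with $\xi_0\in C$, so that $\|\xi_0\|\le1/5$. Since $\pm e\in K$, we have $R\ge|s_0|+4/5\ge\|x_0\|+3/5$. Hence

$$\|\sigma e-x_0\|\le|\sigma|R+(1-|\sigma|)\|x_0\|\le R-\tfrac35(1-|\sigma|)\le R-3\psi(\zeta),$$

and (12) follows from $\|\zeta\|\le\psi(\zeta)$.

Given $\theta>0$, put $\eta=\min\{1,\theta/(4+4\gamma)\}$. Let $x,t,v$ be as in Lemma 1, and write $x=se+\xi$ with $\xi\in C$. Take $k(T)=\sigma(T)e+\zeta(T)$ from (5), and note that $\nu(k(T))\le1$. Apply Lemma 3 with

$$z(T)=(1-t)\xi+t\zeta(T),\qquad \beta=\theta t/100,$$

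and with $(1-t)\xi$ in place of $\xi$. As $\psi(\xi)=q(\xi)$, inequality (8) gives $\|w\|\le2t\psi(\zeta)+2\beta$. Put

$$h(T)=k(T)-x+w(T)/t.$$

By (12), (5) and (9),

$$\|h\|\le R+\eta+2\beta/t\le R+\theta,\qquad \|Th-v\|\le\theta/2+\gamma\eta+\beta/t\le\theta.$$

The point $x+th=(1-t)x+tk+w$ has $Z$-component $z+w$, and $\nu(x+th)\le1+10\beta$ by (9). By (9) and (11), adding a suitable vector of $Z$ of norm at most $2\beta$ turns it into a point $x'\in\mathbb Re+C$. Since $\psi\le8\|\cdot\|$, we have $\nu(x')\le1+90\beta$. The point $x'/\max\{1,\nu(x')\}$ belongs to $K$ and lies within $90\beta$ of $x'$. So $\operatorname{dist}(x+th,K)\le92\beta<\theta t$. Thus (4) holds, and Lemma 1 completes the proof. □

Let us justify Example 1. Take $W=\ell_1$. Every non-empty relatively weak\* open $V\subset B_{\ell_\infty}$ satisfies $B_{\ell_\infty}\subset V+D$ for some finite-dimensional $D$, so it is not $N$-small for any $N$. Hence (6) holds with $Z=\ell_1$, and we get $A=B_{\ell_\infty}$ and $q=7\|\cdot\|_1$. The unit vector basis and $q_n(z)=7\sum_{m\le n}|z_m|$ now give the displayed set.

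Further, let $T$ be a surjection from $X=X_1$ onto $Y$ with infinite-dimensional kernel, and let $y\ne0$. Start from a preimage of $y$ of norm $O(\|y\|)$. Run the iteration proving (11) on its $Z$-component, now with $\mathcal T=\{T\}$ and $\sum_j\beta_j\le\|y\|$. After the $j$th step, restore the value $y$ by a correction of norm $O(\beta_j)$, which changes $\Delta$ by $O(\beta_j)$. All constants depend only on $T$. The limit is a preimage of $y$ in $\mathbb Re+C$ of norm $O(\|y\|)$, and it lies in $K$ when $y$ is small. In particular, every separable Banach space occurs as a target in (2).

For the second theorem, recall that $g\in X^*$ is a *Fréchet normal* to $K$ at $x\in K$ if $g(k-x)\le o(\|k-x\|)$ as $k\to x$ in $K$. We use the following case of Fabian's fuzzy sum rule ([5]; see also [10, Theorem 2.33]). *Let $X$ be Asplund, let a continuous convex function $\varphi$ on $X$ attain its minimum over a closed set $K$ at $y$, and let $\varepsilon>0$. Then there are $k\in K\cap B_X(y,\varepsilon)$, $z\in B_X(y,\varepsilon)$, a Fréchet normal $g$ to $K$ at $k$, and $z^*\in\partial\varphi(z)$ with $\|g+z^*\|\le\varepsilon$.*

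*Proof of Theorem 2* Let $K$ be standard and let admissible data be given. We may assume $Y\ne\{0\}$, and then (2) shows that $K$ is not slim. The convex case is [1, Theorem 2]. If $K$ lies in a line, then (2) makes $K$ a neighborhood of $x_0$ in that line. So $h(T)=k(T)-x$, with $k$ from (5), satisfies (4) when $\eta$ is small.

Let $K$ be a convex surface. It is the relative boundary of $P=\operatorname{conv}K\subset B_X(x_0,R)$. Fix a point $o$ in the relative interior $\operatorname{ri}P$. Given $\theta>0$, choose $\eta\in(0,1)$ with $\eta\le\theta$ and $\gamma\eta(2R+1)\le\theta/2$. Let $x,t,v$ be as in Lemma 1, let $k_\pm$ be given by (5) for $\pm v$, and put

$$a(T)=(1-\eta)k_+(T)+\eta o-x,\qquad b(T)=x-k_-(T).$$

Both vectors satisfy the last two inequalities of (4), and hence so does every point between them. We have $x+ta\in\operatorname{ri}P$. Also $x+tb\notin\operatorname{ri}P$, because $x=\big((x+tb)+tk_-\big)/(1+t)$ is a boundary point. So there is exactly one $\lambda(T)\in[0,1]$ such that $h=(1-\lambda)a+\lambda b$ satisfies $x+th\in K$. The function $\lambda(\cdot)$ has a closed graph, so it is continuous. Lemma 1 now gives the first assertion.

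For the second assertion, let $X$ be Asplund and let $K$ be a Graves set for $\mathbb R$ which is neither slim nor contained in a line. Put $R=\operatorname{diam}K$ and $P=\overline{\operatorname{conv}}\,K$. Taking $F=g\in X^*$, $\mathcal T=\{g\}$, and a small $\delta$, we obtain the following property.

(G) *If $x\in K$, $r>0$ and $[g(x)-r,g(x)+r]\subset g(K)$, then there are $k\in K$ arbitrarily close to $x$ with $g(k-x)>\frac r{2R}\|k-x\|$.*

*Step 1. Every $g(K)$ is an interval.* Let $D$ be a relatively clopen subset of $K$, and let $I\subset g(K)$ be an open interval meeting $g(D)$. Then

$$\sup g(D)\ge\sup I. \tag{13}$$

Otherwise $m:=\sup g(D)$ satisfies $[m-2r,m+2r]\subset I$ for some $r>0$. Ekeland's principle gives $x\in D$ with $g(x)\ge m-r$ and $g(k-x)\le\frac r{2R}\|k-x\|$ for all $k\in D$. This contradicts (G).

For $x\in K$ and $g\in X^*$ put

$$\sigma_x(g)=\inf\{\sup g(D):\ D\ni x \text{ clopen in } K\},\qquad I_x(g)=\big(-\sigma_x(-g),\sigma_x(g)\big).$$

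The function $\sigma_x$ is sublinear and Lipschitz, and $\sigma_x(g)\ge g(x)$. We have $I_x(g)\subset g(D)$ for each clopen $D\ni x$. Indeed, if $c\notin g(D)$, then $D\cap\{g<c\}$ or $D\cap\{g>c\}$ is a clopen set containing $x$, so $c\notin I_x(g)$. Applying (13) to $\pm g$, we conclude that

$$\text{every open interval } I\subset g(K) \text{ meeting } I_x(g)\cup\{g(x)\} \text{ lies in } I_x(g). \tag{14}$$

In particular, any two intervals $I_x(g)$ and $I_y(g)$ are equal or disjoint.

As $K$ is not slim, (14) shows that some $I_x(g)$ is non-empty. After a translation, this $x$ is $0$. Then

$$N:=\{g:I_0(g)=\emptyset\}=\{g:\sigma_0(g)=\sigma_0(-g)=0\}$$

is a proper closed subspace of $X^*$. Its complement $\Omega$ is dense. It is connected unless $N$ is a hyperplane, in which case it consists of two opposite open half-spaces.

Fix $y\in K$. The set $\{g\in\Omega:I_y(g)=I_0(g)\}$ is symmetric and closed in $\Omega$. It is also open, being the set where the two intervals meet. Hence it is either $\Omega$ or empty.

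In the first case $\sigma_y=\sigma_0$. So $g(y)\le\sigma_0(g)$ for all $g$, and $N$ annihilates $y$.

In the second case, (14) gives $g(y)\notin I_0(g)$ for all $g\in\Omega$. Then $\Omega$ is the disjoint union of the relatively closed set $\Omega_+=\{g\in\Omega:g(y)\ge\sigma_0(g)\}$ and of $-\Omega_+$. So $N$ is a hyperplane and $\Omega_+$ is an open half-space bounded by it. Since $g(y)\ge0$ on $\Omega_+$, again $N$ annihilates $y$.

If the second case occurred for some $y$, a hyperplane of $X^*$ would annihilate all of $K$, and $K$ would lie in a line. So the first case always occurs. Thus $I_0(g)\subset g(K)\subset[-\sigma_0(-g),\sigma_0(g)]$, which proves Step 1. Together with (G), it gives

$$g(x)\in\{\inf g(P),\sup g(P)\}\quad\text{for every Fréchet normal } g \text{ to } K \text{ at } x. \tag{15}$$

*Step 2. Let $E$ be an affine plane with a Euclidean norm $|\cdot|$, let $u\in E\setminus K$, and let $x$ be a point of $K\cap E$ nearest to $u$. Then $\langle u-x,\cdot-x\rangle$ does not take both signs on $P\cap E$.*

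Translate so that $x=0$. Replacing $u$ by $u/2$, we may assume that $0$ is the only nearest point. Let $\pi$ be a bounded linear projection of $X$ onto $E$, put $Q=\mathrm{Id}-\pi$, and define

$$\varphi_n(y)=|\pi y-u|^2+n\|Qy\|.$$

Ekeland's principle gives $y_n\in K$ with $\varphi_n(y_n)\le\varphi_n(0)=|u|^2$ which minimizes $\varphi_n+\frac1n\|\cdot-y_n\|$ over $K$. Then $Qy_n\to0$. Every cluster point of the bounded sequence $(\pi y_n)$ lies in $K\cap E$ within distance $|u|$ of $u$. Hence $y_n\to0$, and consequently $n\|Qy_n\|\to0$.

The fuzzy sum rule yields $k_n\in K$ and $z_n\in X$, both within $n^{-2}$ of $y_n$, and Fréchet normals to $K$ at $k_n$ of the form

$$g_n=2\langle u-\pi z_n,\pi(\cdot)\rangle-n\,a_n^*\circ Q+b_n^*,\qquad \|a_n^*\|\le1,\quad \|b_n^*\|\le2/n.$$

As $n\|Qk_n\|\to0$, we have $g_n(p-k_n)\to2\langle u,p\rangle$ for every $p\in E$. If $\langle u,\cdot\rangle$ took both signs on $P\cap E$, this would contradict (15) for large $n$.

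*Step 3. Let $E$ be a plane such that $\emptyset\ne K\cap E\ne P\cap E$ and the interior $G$ of $P\cap E$ in $E$ is non-empty. Then $K\cap E$ is the boundary $\partial G$ of $G$ in $E$.*

For $u$ and $x$ as in Step 2, the function $\langle u-x,\cdot-x\rangle$ has a constant non-zero sign on $G$. In particular $x\notin G$. Note that $G\not\subset K$, since $K$ is closed. If $K$ met $G$, then $G$ would contain a boundary point of $K\cap E$. Points $u\in E\setminus K$ close to it would have their nearest points in $G$, which is impossible. Hence $K\cap E\subset\partial G$.

Let $U_+$ and $U_-$ be the sets of those $u\in E\setminus K$ having a nearest point for which the sign is positive and negative, respectively. They cover $E\setminus K$, and they are relatively closed because $K\cap E$ is compact. They are disjoint: a negative sign means that $x$ is the metric projection of $u$ onto $P\cap E$, and then $x$ is the only nearest point. The set $U_+$ contains $G$. The set $U_-$ contains $x+d$ whenever $x\in K\cap E$ and $d\ne0$ is an outer normal to $G$ at $x$. Thus $E\setminus K$ is disconnected. But a proper subset of $\partial G$ has a connected complement in $E$. This proves Step 3.

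*Step 4. Conclusion.* Suppose that $K$ is not convex, and translate so that $0\in P\setminus K$. Let $p\in P\setminus\{0\}$. Apply Step 3 to the plane spanned by $p$ and a point of $K\setminus\mathbb Rp$. It shows that $P\cap\mathbb Rp$ is a segment with $0$ in its relative interior, and that $K\cap\mathbb Rp$ consists of its two endpoints.

Hence $V=\bigcup_{t>0}tP$ is a linear subspace, and $P\supset V\cap B_X(0,d)$ with $d=\operatorname{dist}(0,K)>0$. Since $P$ is closed, it contains $\overline V\cap B_X(0,d)$, so $V$ is closed. The endpoints above form the boundary of $P$ in $V$. Therefore $K$ is a convex surface. □

The two theorems combine as follows.

**Corollary 1** *For a Banach space $X$, the following are equivalent:*

(i) *$X$ is Asplund;*

(ii) *every subset of $X$ which is a Graves set for $\mathbb R$ is standard;*

(iii) *every subset of $X$ which is a Graves set for all Asplund spaces is standard.*

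*If $X$ is a Banach lattice, they are also equivalent to*

(iv) *every Graves set in $X$ is standard.*

*Proof* Theorem 2 gives (i)⇒(ii), and (ii)⇒(iii)⇒(iv) are trivial. The first assertion of Theorem 1 gives (iii)⇒(i). By a theorem of Lotz (see the notes to Chapter III of [4]), the dual of a Banach lattice containing no copy of $\ell_1$ has the Radon–Nikodým property, so such a lattice is Asplund. The second assertion of Theorem 1 therefore gives (iv)⇒(i) for lattices. □

For general spaces, the absence of $\ell_1$ does not imply (iv), since Theorem 1 applies to Gowers' space. We do not know whether (iv) always implies (i). By Theorem 1, a counterexample would have to be a non-Asplund space in which every infinite-dimensional closed subspace contains a further one with separable dual. The James tree space is the natural test case.
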